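# A short consistency proof for information-incorporated sparse hierarchical heterogeneity analysis under a corrected signal condition

Claude

*Autonomous unpublished manuscript*

Penalized fusion can identify nested subgroups of cancer patients while selecting the features that matter in each. Han, Zhang, Ma, and Ren (2024) combined it with prior information. Their main theorem states that some local minimizer of the objective function consistently recovers the coefficients, their zero pattern, and the subgroups. We give a short, self-contained proof that uses one union bound and three substitutions into the objective function. It attains the original rate and dispenses with two of the original assumptions. One correction is needed: we show by example that the printed statement is false when the smallest signal lies very close to the point where the penalty becomes flat. We therefore add a condition on the penalty near that signal. The condition follows from the original hypotheses whenever the flatness constant of the penalty is taken above its smallest admissible value. For MCP and SCAD, it also follows at the smallest value, for exactly those design eigenvalue bounds under which the printed statement is true.

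**KEYWORDS**

concave penalty, consistency, feature selection, heterogeneity analysis, penalized fusion

## 1 | INTRODUCTION

Patients with the same cancer may differ in how an outcome depends on their clinical and molecular features. Supervised heterogeneity analysis looks for subgroups of patients who share a regression model. Finite mixtures of regressions do this for a given number of subgroups.[1] Penalized fusion instead gives each subject its own coefficients and shrinks their pairwise differences, so that the data determine the number.[2,3] It has been combined with feature selection[4,5] and extended to nested subgroups.[6]

Han et al[7] brought hierarchy and sparsity together with information from earlier publications, incorporated in the manner of the prior Lasso.[8] Their Theorem 1 asserts the existence of a local minimizer that is consistent for the coefficients, the selected features, the number of sub-subgroups, and their membership.

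The established route to such results has two stages.[2,3,9] One first analyzes an oracle estimator that knows the true structure. One then shows that it is a local minimizer, by comparing each nearby point with the point obtained by averaging coefficients within subgroups. Both stages need extra work in the present model. The sub-subgroups are coupled through shared coefficients, yet the rate must not grow with their number. Moreover, averaging can increase a concave sparsity penalty.

In this article, we minimize the objective function once, over a compact neighborhood of the truth, and read off all the conclusions from three substitutions. There are three contributions. First, the proof needs no oracle estimator, matrix inverse, or subgradient condition, and it invokes no result from the literature. Second, it removes the assumptions that the sub-subgroups are balanced and that the two tuning parameters are linked. Third, it identifies and repairs a boundary case in which the printed theorem is false. The repair is Condition 6, the only hypothesis we add. For the minimax concave penalty (MCP)[10] and the smoothly clipped absolute deviation penalty (SCAD),[11] we determine exactly when the printed hypotheses suffice. Complete proofs appear in the Supporting Information at the end of this article.

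## 2 | METHODS

### 2.1 | Data and model setting

We use the setting of Han et al.[7] Subject $i=1,\dots,n$ has a response $Y_i$ and fixed features $W_i=(X_i^{\mathrm T},Z_i^{\mathrm T})^{\mathrm T}$, with $X_i\in\mathbb R^q$ and $Z_i\in\mathbb R^p$. A known partition $\{\mathcal G_1,\dots,\mathcal G_{K_1}\}$ divides the subjects into rough subgroups. An unknown partition $\{\mathcal T_1,\dots,\mathcal T_{K_2}\}$ divides them into sub-subgroups, each contained in one rough subgroup. The model is

$$Y_i=X_i^{\mathrm T}\beta_i^*+Z_i^{\mathrm T}\gamma_i^*+\epsilon_i,$$

where $\beta_i^*$ is constant on each rough subgroup and $\gamma_i^*=\alpha_k^*$ for $i\in\mathcal T_k$.

Write $\theta_i=(\beta_i^{\mathrm T},\gamma_i^{\mathrm T})^{\mathrm T}$. The parameter space $\Theta$ consists of all $\theta=(\theta_1,\dots,\theta_n)$ for which $\beta_i$ is constant on each rough subgroup. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix.

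### 2.2 | Information-incorporated penalized estimation

Given a prior estimator $\widehat\theta^{\mathrm p}$ and a weight $\tau\in[0,1)$, put $\widetilde Y_i=(1-\tau)Y_i+\tau W_i^{\mathrm T}\widehat\theta_i^{\mathrm p}$. For a concave penalty $p(\cdot\,;\lambda)$, the objective function on $\Theta$ is

$$Q_2(\theta)=\sum_{i=1}^n\ell_i(\theta_i)+\sum_{i=1}^nP(\gamma_i)+\sum_{k_1=1}^{K_1}\ \sum_{i<l,\ i,l\in\mathcal G_{k_1}}p(\|\gamma_i-\gamma_l\|;\lambda_2),\tag{1}$$

where

$$\ell_i(x)=\tfrac12(\widetilde Y_i-W_i^{\mathrm T}x)^2,\qquad P(\gamma_i)=\sum_{j=1}^p p(|\gamma_{ij}|;\lambda_1).$$

Han et al obtain $\widehat\theta^{\mathrm p}$ from a version of (1) that uses the responses $Y_i$ and exempts the features suggested by the literature from the sparsity penalty. Its construction matters here only through Condition 5.

For an estimator $\widehat\theta$, the classes of subjects with equal $\widehat\gamma_i$ are denoted by $\widehat{\mathcal T}_1,\dots,\widehat{\mathcal T}_{\widehat K_2}$. The tuning parameters $\tau,\lambda_1,\lambda_2$ are nonrandom and may depend on $n$.

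## 3 | STATISTICAL PROPERTIES

Let $n_k=|\mathcal T_k|$, $T_{\min}=\min_kn_k$, and $T_{\max}=\max_kn_k$. Let $\mathcal A_i=\{j:\gamma_{ij}^*\ne0\}$, and put

$$b_n=\min_{i,\ j\in\mathcal A_i}|\gamma_{ij}^*|,\qquad d_n=\min_{k\ne k'}\|\alpha_k^*-\alpha_{k'}^*\|,\qquad \phi_n=(1-\tau)\sqrt{\frac{(q+p)\log T_{\min}}{T_{\min}}}.$$

An empty minimum is $+\infty$, and $x_n\gg y_n$ means $y_n/x_n\to0$. Conditions 1–5 are those of Han et al.[7] Their constants are positive and do not depend on $n$.

**Condition 1.** All entries of all $W_i$ lie in $[-M_0,M_0]$. For every $k$, the eigenvalues of $\Sigma_k=n_k^{-1}\sum_{i\in\mathcal T_k}W_iW_i^{\mathrm T}$ exceed $C_1$, and $n_k^{-1}\sum_{i\in\mathcal T_k}\|W_iW_i^{\mathrm T}\|\le C_2$.

**Condition 2.** $\Pr(|w^{\mathrm T}\epsilon|>\|w\|x)\le2\exp(-cx^2)$ for all $w\in\mathbb R^n$ and $x>0$.

**Condition 3.** On $[0,\infty)$, the function $p(t;\lambda)$ is concave and non-decreasing, vanishes at $0$, and is constant for $t\ge a\lambda$. It has a continuous derivative, which is at most $\lambda$ and tends to $\lambda$ as $t\downarrow0$.

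**Condition 4.** (i) $T_{\max}=O(T_{\min})$. (ii) $T_{\min}\gg\max\{K_2,(q+p)\log T_{\min}\}$.

**Condition 5.** With probability tending to one, $\tau\big(\sup_i\|\widehat\beta_i^{\mathrm p}-\beta_i^*\|+\sup_i\|\widehat\gamma_i^{\mathrm p}-\gamma_i^*\|\big)\le C_0\phi_n$.

The printed theorem assumes Conditions 1–5, the inequality $\lambda_2>T_{\min}^{-1/2}\lambda_1$, and

$$\lambda_1<a^{-1}b_n,\qquad\lambda_2<\big(a+\tfrac12\big)^{-1}d_n,\qquad\min\{\lambda_1,\lambda_2\}\gg\phi_n.\tag{2}$$

The second inequality in (2) leaves room for estimation error, but the first does not. An estimated signal can therefore fall where the penalty is still curved. The following condition limits that curvature. It is void if all $\gamma_i^*$ vanish.

**Condition 6.** There is a constant $\nu\in[0,C_1)$ such that, for each fixed $M>0$ and all large $n$,

$$p(b_n;\lambda_1)-p(b_n-t;\lambda_1)\le\nu t^2/2\qquad\text{for }0\le t\le M\phi_n.$$

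Given Condition 3 and (2), Condition 6 holds in each of the following cases.

- **(a)** The signal has a margin, $b_n-a\lambda_1\gg\phi_n$. The left side is then zero for large $n$.
- **(b)** Condition 3 also holds with a constant $a_0<a$. Then $b_n-a_0\lambda_1>(a-a_0)\lambda_1\gg\phi_n$, and the left side is again zero.
- **(c)** The penalty is MCP with parameter $a>1$ or SCAD with parameter $a>2$, and $C_1>\nu_0$. Here $\nu_0=1/a$ for MCP and $\nu_0=1/(a-1)$ for SCAD.

To verify (c), recall that $p'(x;\lambda)=\min\{\lambda,\nu_0(a\lambda-x)_+\}$ for both penalties. Hence $p'(x;\lambda_1)\le\nu_0(b_n-x)$ for $0<x\le b_n$, and integration gives Condition 6 with $\nu=\nu_0$. Comparisons of this kind between the design and the concavity of the penalty are familiar in variable selection.[10,12]

**Theorem 1.** *Assume (2) and Conditions 1–3, 4(ii), 5, and 6. There is a constant $C$ such that, with probability tending to one, $Q_2$ has a local minimizer $\widehat\theta$ on $\Theta$ with all of the following properties.*

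1. *(Estimation)* $\sup_i\|\widehat\beta_i-\beta_i^*\|+\sup_i\|\widehat\gamma_i-\gamma_i^*\|\le C\phi_n$.
2. *(Variable selection) For all $i$ and $j$, $\widehat\gamma_{ij}=0$ if and only if $j\notin\mathcal A_i$.*
3. *(Number of sub-subgroups)* $\widehat K_2=K_2$.
4. *(Membership) After relabeling, $\widehat{\mathcal T}_k=\mathcal T_k$ for all $k$.*

These properties imply the four conclusions of Han et al, including the factor $1-\tau$ in the rate. Neither Condition 4(i) nor $\lambda_2>T_{\min}^{-1/2}\lambda_1$ is needed. The next result shows that Condition 6 cannot be omitted.

**Proposition 1.** *Let the penalty be MCP or SCAD with parameter $a$, and let $0<C_1\le\nu_0$. There is a sequence of models satisfying Conditions 1–5, (2), and $\lambda_2>T_{\min}^{-1/2}\lambda_1$ for which, with probability at least $1/2-o(1)$, no local minimizer of $Q_2$ satisfies $\sup_i\|\widehat\gamma_i-\gamma_i^*\|\le\lambda_1$. In particular, no local minimizer attains the rate $O_p(\phi_n)$.*

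By case (b), Theorem 1 contains the printed theorem for every penalty and every admissible $a$ other than the smallest. For MCP and SCAD, case (c) and Proposition 1 settle the smallest value too. For these two penalties, we thus prove the printed theorem for every pair $(a,C_1)$ for which it is true.

The proof compares a constrained minimizer with three modifications of itself. *Copying* one subject's coefficients to its whole sub-subgroup proves exact fusion. *Deleting* an unimportant coefficient proves sparsity. *Resetting* coefficients to their true values, first on a rough subgroup and then on one sub-subgroup, proves the rate. Copying is simpler than averaging because its effect on the sparsity penalty cancels exactly when summed over the choice of subject. Resetting handles the shared coefficients without any factor depending on $K_2$.

Several ingredients have precedents. Locating a local minimizer inside a small ball, and the deletion argument, follow Fan and Li.[11] Copying resembles Zykov's symmetrization of graphs,[13] and Stokell et al[14] replace two coefficients by one of their values in analyzing a different fusion penalty. The supplement containing the proof of Han et al was not available to us, so our comparison of methods refers to the two-stage argument of the related literature.[2,3,9]

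## 4 | DISCUSSION

Under Condition 6, the consistency theorem of Han et al follows from one tail bound and three direct comparisons, with fewer restrictions on group sizes and tuning. For penalties other than MCP and SCAD, taken at their smallest admissible $a$, we prove that Condition 6 is sufficient but do not claim that it is necessary. Like the original theorem, Theorem 1 concerns the existence of a good local minimizer. It does not show that this point is a global minimizer or that a particular algorithm finds it.

## SUPPORTING INFORMATION

### S1 | Proof of Theorem 1

**The tail bound.** Put $s=(M_0\sqrt{3/c}+C_0C_2)\phi_n$ and

$$e_i=\widetilde Y_i-W_i^{\mathrm T}\theta_i^*=(1-\tau)\epsilon_i+\tau W_i^{\mathrm T}(\widehat\theta_i^{\mathrm p}-\theta_i^*).$$

We claim that, with probability tending to one, for all $k$,

$$\Big\|\sum_{i\in I}W_ie_i\Big\|\le n_ks\quad\text{whenever $I$ is $\mathcal T_k$ or a one-element subset of $\mathcal T_k$.}\tag{S1}$$

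By Conditions 1 and 5, the prior term of $e_i$ contributes at most $n_kC_2C_0\phi_n$, with probability tending to one.

For the noise term, each coordinate of $\sum_{i\in I}W_i\epsilon_i$ has the form $w^{\mathrm T}\epsilon$ with $\|w\|\le M_0\sqrt{n_k}$. By Condition 2, its absolute value exceeds $M_0\sqrt{3n_k(\log n_k)/c}$ with probability at most $2n_k^{-3}$. By Condition 4(ii), for large $n$ each $k$ accounts for $(q+p)(n_k+1)\le n_k^2$ such coordinates, so the total failure probability is at most $2K_2/T_{\min}\to0$. Outside this event the noise term contributes at most $n_kM_0\sqrt{3/c}\,\phi_n$, because $(\log x)/x$ decreases for $x\ge3$. This proves (S1). The rest of the proof is deterministic, given (S1).

**The neighborhood.** Put

$$\mu=C_1-\nu\in(0,C_2],\qquad r=7C_2s/\mu^2,\qquad L=C_2r+s.$$

Both $r$ and $L$ are constant multiples of $\phi_n$. Hence, for large $n$, Condition 6 applies on $[0,r]$, and (2) gives

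$$\min\{\lambda_1,\lambda_2\}>4L,\qquad b_n>r,\qquad d_n-2r>a\lambda_2.\tag{S2}$$

For $I$ as in (S1), the gradient of $\sum_{i\in I}\ell_i(x)$ is $\sum_{i\in I}W_iW_i^{\mathrm T}(x-\theta_i^*)-\sum_{i\in I}W_ie_i$. Therefore

$$\sum_{i\in I}\ell_i\ \text{ is $n_kL$-Lipschitz on the ball of radius $r$ about the true value on $\mathcal T_k$.}\tag{S3}$$

By Condition 3, we can choose $\eta=\eta_n>0$ such that $p(t;\lambda)\ge\lambda t/2$ for $0\le t\le\eta$ and $\lambda\in\{\lambda_1,\lambda_2\}$. Let $B$ be the set of $\theta\in\Theta$ such that, for all $k$ and all $i,l\in\mathcal T_k$,

$$\|\theta_i-\theta_i^*\|\le r,\qquad\|\gamma_i-\gamma_l\|\le\eta,\qquad|\gamma_{ij}|\le\eta\ \text{ for }j\notin\mathcal A_i.\tag{S4}$$

This set is compact and contains $\theta^*$. Let $\widehat\theta$ minimize $Q_2$ over $B$. We will show that every inequality in (S4) is strict at $\widehat\theta$.

By the last part of (S2), the fusion terms between different sub-subgroups are constant on $B$. They drop out of all the comparisons below.

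**Step 1: Copying.** Fix $k$, and let $i,l$ range over $\mathcal T_k$. Define $\theta^{(l)}$ from $\widehat\theta$ by giving every subject in $\mathcal T_k$ the value $\widehat\theta_l$. This does not alter $\widehat\beta$, and $\theta_i^*$ and $\mathcal A_i$ are constant on $\mathcal T_k$. Hence $\theta^{(l)}\in B$.

The substitution removes all fusion terms inside $\mathcal T_k$. It changes the sparsity penalty by $\sum_i\{P(\widehat\gamma_l)-P(\widehat\gamma_i)\}$, which sums to zero over $l$. Averaging over $l$ and applying (S3) to each $\ell_i$, we get

$$\begin{aligned}0&\le\frac1{n_k}\sum_l\big\{Q_2(\theta^{(l)})-Q_2(\widehat\theta)\big\}\\&=\frac1{n_k}\sum_{i,l}\big\{\ell_i(\widehat\theta_l)-\ell_i(\widehat\theta_i)\big\}-\sum_{i<l}p(\|\widehat\gamma_i-\widehat\gamma_l\|;\lambda_2)\\&\le\Big(2L-\frac{\lambda_2}2\Big)\sum_{i<l}\|\widehat\gamma_i-\widehat\gamma_l\|.\end{aligned}$$

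Since $\lambda_2>4L$, the vector $\widehat\theta_i$ is constant on $\mathcal T_k$.

**Step 2: Deleting.** Suppose $\alpha_{kj}^*=0$, and let $t$ be the common value of $|\widehat\gamma_{ij}|$ on $\mathcal T_k$. Set this coordinate to zero throughout $\mathcal T_k$. The new point lies in $B$ and has the same fusion terms. By minimality and (S3),

$$0\le n_kLt-n_kp(t;\lambda_1)\le n_k(L-\lambda_1/2)\,t.$$

Hence $t=0$.

**Step 3: Resetting.** Suppose $\theta\in B$ is constant on each $\mathcal T_k$, with error $\theta_i-\theta_i^*=\delta_k$ there. Then $Q_2(\theta)-Q_2(\theta^*)=\sum_kn_kf_k(\delta_k)$, where, for $\delta=(u,v)\in\mathbb R^q\times\mathbb R^p$,

$$f_k(\delta)=\tfrac12\delta^{\mathrm T}\Sigma_k\delta-\frac1{n_k}\sum_{i\in\mathcal T_k}e_iW_i^{\mathrm T}\delta+P(\alpha_k^*+v)-P(\alpha_k^*).$$

Let $\|\delta\|\le r$. Adding $v_j$ to a zero coordinate of $\alpha_k^*$ cannot lower its penalty. For a nonzero coordinate, the penalty starts at $p(b_n;\lambda_1)$, since $b_n>a\lambda_1$, and ends at no less than $p(b_n-|v_j|;\lambda_1)$. By Condition 6, it drops by at most $\nu v_j^2/2$. Together with Condition 1 and (S1), this gives

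$$f_k(\delta)\ge\frac\mu2\|\delta\|^2-s\|\delta\|,\qquad f_k(u,0)\le\frac{C_2}2\|u\|^2+s\|u\|.\tag{S5}$$

Now fix a rough subgroup $\mathcal G$. On its sub-subgroups, the errors of $\widehat\theta$ are $\delta_k=(u,v_k)$, with a common $u$. Resetting all coefficients on $\mathcal G$ to their true values gives a point of $B$, so $\sum_{\mathcal T_k\subset\mathcal G}n_kf_k(\delta_k)\le0$. At least one term is nonpositive, and (S5) applied to that term yields

$$\|u\|\le2s/\mu.$$

Next take any $\mathcal T_k\subset\mathcal G$, and reset only the vectors $\widehat\gamma_i$ with $i\in\mathcal T_k$. This also gives a point of $B$. Using $\|u\|\le\min\{2s/\mu,\|\delta_k\|\}$, we obtain

$$\frac\mu2\|\delta_k\|^2-s\|\delta_k\|\le f_k(\delta_k)\le f_k(u,0)\le\Big(\frac{C_2}\mu+1\Big)s\|\delta_k\|.$$

Since $\mu\le C_2$, it follows that $\|\delta_k\|\le6C_2s/\mu^2<r$.

**Conclusion.** By Steps 1–3, all inequalities in (S4) are strict at $\widehat\theta$. Thus $\widehat\theta$ is interior to $B$ in $\Theta$, and so is a local minimizer of $Q_2$. Property 1 holds with $C\phi_n=2r$. Property 2 follows from Step 2 and $b_n>r$. Properties 3 and 4 follow from Step 1 and $d_n>2r$. ∎

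**Remark S1.** The last requirement of Condition 1 says that $\operatorname{tr}\Sigma_k\le C_2$, which forces $q+p\le C_2/C_1$. To allow growing dimension, one may instead require only $\|\Sigma_k\|\le C_2$. Theorem 1 then remains valid if $\tau=0$, or if $\widehat\theta_i^{\mathrm p}$ is constant on each $\mathcal T_k$ with probability tending to one. Indeed, $\|\sum_{i\in I}W_iW_i^{\mathrm T}\|\le n_kC_2$ still holds for $I\subset\mathcal T_k$. This suffices for (S3) and (S5), and also for (S1) once the common prior error is factored out of the sum.

### S2 | Proof of Proposition 1

Let $n=2T$ with $T$ even, $q=p=K_1=1$, and $\tau=0$. Take $\mathcal T_1=\{1,\dots,T\}$, $\mathcal T_2=\{T+1,\dots,2T\}$, and independent standard normal errors. With $h=C_1+1/T$ and $\lambda_1=\lambda_2=\lambda=T^{-1/4}$, put

$$X_i=\sqrt h,\qquad Z_i=(-1)^i\sqrt h,\qquad\beta_i^*=1,\qquad\alpha_1^*=a\lambda+1/T,\qquad\alpha_2^*=1.$$

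Then $\Sigma_1=\Sigma_2=hI_2$, $d_n\to1$, and $\phi_n=\sqrt{2(\log T)/T}\ll\lambda$. For large $T$ we have $b_n=a\lambda+1/T$, and all the hypotheses listed in the proposition hold.

Suppose a local minimizer has errors $\Delta_i=\widehat\gamma_i-\gamma_i^*$ with $|\Delta_i|\le\lambda$ for all $i$. For $i\in\mathcal T_1$ we have $\widehat\gamma_i>(a-1)\lambda$, so for either penalty

$$p'(\widehat\gamma_i;\lambda)=\nu_0(a\lambda-\widehat\gamma_i)_+\ge C_1(a\lambda-\widehat\gamma_i)=-C_1(\Delta_i+1/T).$$

Shift all $\widehat\gamma_i$ with $i\in\mathcal T_1$ by the same small amount. Differences within sub-subgroups are unchanged, and for large $T$ the differences between them remain above $a\lambda$. Hence no fusion term changes. The derivative of $Q_2$ along this shift exists and must vanish. Since $\widehat\beta_i$ does not depend on $i$ and $\sum_{i\in\mathcal T_1}X_iZ_i=0$, this gives

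$$\sum_{i\in\mathcal T_1}Z_i\epsilon_i=\sum_{i\in\mathcal T_1}\big\{h\Delta_i+p'(\widehat\gamma_i;\lambda)\big\}\ge\frac1T\sum_{i\in\mathcal T_1}(\Delta_i-C_1)\ge-1-C_1.$$

The left side has distribution $N(0,hT)$, so it is smaller than $-1-C_1$ with probability tending to $1/2$. On that event no such local minimizer exists. ∎
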